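# Convergence Rates of Finite-Memory Profiles in Multiagent Steady-State Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Autonomous agents in an MDP may need infinite memory to achieve a given vector of long-run visit frequencies. Jonáš, Kučera, Kůr, and Mačák found an example where the infimal error with $m$ memory states per agent has order $1/m$, and asked whether the bound $O(1/m)$ is general. We prove that it holds for every MDP, number of agents, and achievable vector.

We then study how much faster the error can decay. On a graph (an MDP without stochastic vertices) with a rational objective, the error is either eventually zero or at least inverse polynomial. No fixed exponent works for all graphs: for *every rational* $\alpha\ge1$, two agents on a suitably colored graph have error $\Theta(m^{-\alpha})$. With colors and one stochastic vertex, the decay can be exponential. Finally, deciding whether the error on a colored graph is eventually zero is equivalent to Hilbert's tenth problem over $\mathbb Q$, which recent preprints prove undecidable.

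## 1 Introduction

In multiagent steady-state synthesis, $k$ agents move independently in a Markov decision process (MDP) with colored vertices. An objective prescribes, for each color, the long-run fraction of time in which some agent occupies it. The problem was introduced in [Jonáš et al., 2025].

One agent can approximate every achievable vector without memory, but two agents cannot. Let $\mathit{Gap}(m)$ be the infimal distance between the objective and the vectors achievable with $m$ memory states per agent. Jonáš et al. give a four-vertex graph and an achievable objective for two agents with
$$\frac1{21m+147}\le \mathit{Gap}(m)\le\frac2{3m+1}\qquad(m\ge2).$$
After proving their Theorem 1, they ask whether the $O(1/m)$ bound extends beyond this example. There are two sides to the question. Can the lower bound be improved in another instance? And is $1/m$ the only rate that occurs when no fixed amount of memory suffices?

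**Our contribution.** Both answers are negative.

***I. Bounds valid for every coloring.***

*I(a) The lower bound $\Omega(1/m)$ cannot be improved.* Every achievable objective in every MDP has $\mathit{Gap}(m)=O(1/m)$, with a constant depending on the instance.

*I(b) Graphs do not admit superpolynomial convergence.* For a graph and a rational objective, the gap is either eventually zero or at least $m^{-a}$ for some constant $a$.

***II. Examples with two agents and non-trivial colorings.***

*II(a) Every rational exponent occurs.* For each rational $\alpha\ge1$, some strongly connected graph and achievable rational objective have $\mathit{Gap}(m)=\Theta(m^{-\alpha})$. An MDP with four vertices has gap $2^{-\Theta(m)}$, so I(b) does not extend to MDPs.

*II(b) The gap encodes Diophantine problems.* Distinguishing the two cases of I(b) is equivalent to deciding whether an integer polynomial has a rational zero. On one particular graph, the gap is $\Theta(m^{-2})$ iff the continued fraction of $\sqrt[3]2$ has bounded partial quotients.

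**Related work.** Single-agent frequency objectives are covered by the theory of multiple mean payoffs [Brázdil et al., 2014]. For several agents, the only previous rate known to us is the example above. For the related multiagent shortest path problem, [Jonáš et al., 2026] show that each additional memory state can help and that finite memory gives $\varepsilon$-optimality. For ergodic unobservable MDPs, the long-run value can be approximated although its threshold problem is undecidable [Chatterjee et al., 2024]. That lower bound uses probabilistic automata, whereas the graphs in II(b) have no random transitions.

The closest predecessor of II(b) is [Velner, 2014], which relates finite-memory synthesis in two-player games with mean-payoff expressions to Hilbert's tenth problem over $\mathbb Q$. We share with that work the observation that closed walks have rational edge frequencies. Our setting has no adversary, and multiplication comes from the independence of the agents. The proof of I(a) uses the theorem of [Hobby and Rice, 1965], repeated halving in the spirit of [Stromquist and Woodall, 1985], and Doeblin's classical coupling.

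## 2 The Model

We use the model of [Jonáš et al., 2025]. An unmarked norm is the maximum norm.

**MDPs.** An MDP $D$ is a finite directed graph $(V,E)$ without sinks whose vertices are either *non-deterministic* or *stochastic*. Each stochastic vertex carries a positive probability distribution on its outgoing edges. If there are no stochastic vertices, $D$ is a *graph*.

An *end component* is a strongly connected subgraph with at least one edge that contains all outgoing edges of its stochastic vertices. The maximal ones are called MECs. Under any strategy, almost every run eventually stays in one MEC [Jonáš et al., 2025, Proposition 1]. The *period* and *cyclic classes* of a MEC are those of its underlying graph. Its *uniform strategy* chooses uniformly among the edges of the MEC at each non-deterministic vertex.

**Strategies and profiles.** An HR strategy selects an initial vertex and then chooses edges at non-deterministic vertices, using the agent's own history and private randomness. An FR$_m$ strategy is a Markov chain on $V\times\{1,\dots,m\}$ with a fixed initial state. Its transitions project to edges of $D$, with the prescribed probabilities at stochastic vertices. A *profile* consists of $k$ strategies executed independently.

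**Steady-state objectives.** Fix a coloring $\mathit{Col}:V\to\gamma$. It is *trivial* if each vertex has its own color. A color is *occupied* when at least one agent is at a vertex of that color. A profile *achieves* $\mu\in[0,1]^\gamma$ if, almost surely, each color $c$ is occupied with limit frequency $\mu(c)$.

An *instance* consists of $D$, $\mathit{Col}$, $k$, and an objective $\mathit{Obj}\in[0,1]^\gamma$. The objective is *achievable* if some HR profile achieves it.

**The memory gap.** With $\mu$ ranging over the vectors achieved by FR$_m$ profiles, put
$$\mathit{Gap}(m)=\inf_\mu\|\mu-\mathit{Obj}\|,\qquad \mathit{Def}(m)=\inf_\mu\max_c\,\max\{0,\mathit{Obj}(c)-\mu(c)\}.$$
The *deficit* $\mathit{Def}$ is the relevant error when the requirement is $\mu\ge\mathit{Obj}$. Both functions are non-increasing, and $\mathit{Def}\le\mathit{Gap}$. Also $\mathit{Gap}\le1$, because a profile of uniform strategies achieves some vector.

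## 3 Fundamental Properties of the Memory Gap

This section states the results and explains the main ideas. Complete proofs are in the Appendix.

**Theorem 1.** *For every MDP, coloring, and number of agents, there is $C$ such that every achievable objective satisfies $\mathit{Gap}(m)\le C/m$ for all $m\ge1$.*

A window of $m$ consecutive steps of an HR profile need not have the right average. However, one can find $|\gamma|+1$ windows of total length about $m$ whose combined average is right up to $O(1/m)$. The agents replay them cyclically, and each change of window costs only $O(1)$ steps in expectation.

The next theorem limits convergence from the other side.

**Theorem 2.**

*(a) Let $D$ be a graph and $\mathit{Obj}$ a rational objective, with any coloring and number of agents. Either $\mathit{Gap}(m)=0$ for all large $m$, or there is $a$ such that $\mathit{Gap}(m)\ge m^{-a}$ for all $m\ge2$. The same holds for $\mathit{Def}$.*

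*(b) There is a strongly connected MDP with four vertices (one stochastic), three colors, and an achievable rational objective for two agents such that $\mathit{Gap}(m)$ and $\mathit{Def}(m)$ are both $2^{-\Theta(m)}$.*

Our main construction realizes every rational exponent allowed by Theorems 1 and 2(a).

**Theorem 3.** *For every rational $\alpha\ge1$, there are a strongly connected graph, a coloring, and an achievable rational objective for two agents such that $\mathit{Gap}(m)$ and $\mathit{Def}(m)$ are both $\Theta(m^{-\alpha})$.*

The construction makes two kinds of numbers interact. By switching very rarely, an agent can keep a random *mode* whose probabilities are arbitrary *real* numbers. Independence multiplies the mode probabilities of the two agents. In contrast, a *signal* on which both agents always agree must be a deterministic function of time. Its frequencies are *rational* numbers with denominator $O(m)$.

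For $\alpha=u/v>1$, we force the signal to change, which it must then do with frequency $\Omega(1/m)$. The objective ties this frequency to $y^v$, where $y$ is a mode probability, and it also demands $y^u=0$. The resulting error has order $m^{-u/v}$. The same mechanism encodes arbitrary polynomials.

**Theorem 4.**

*(a) The following problems are computably many-one equivalent:*

- *given a graph, a coloring, $k$, and a rational objective, decide whether $\mathit{Gap}(m)=0$ for some $m$;*
- *given a multivariate integer polynomial, decide whether it has a rational zero.*

*This also holds for $\mathit{Def}$. Hardness holds already for two agents, strongly connected graphs, and achievable objectives.*

*(b) There is a strongly connected colored graph with an achievable rational objective for two agents such that $\mathit{Gap}(m)=\Theta(m^{-2})$ iff $\sqrt[3]2$ has bounded partial quotients.*

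The preprint [OpenAI, 2026] proves that no algorithm decides the second problem in (a); see also [Bhargava and Burungale, 2026]. It follows that the first problem is undecidable. Theorems 1–4 do not depend on these preprints.

The infimum in the definition of the gap matters here. If a finite-memory profile on a graph achieves a rational objective *exactly*, a bottom component of its joint chain yields a circulation in $D^k$ with connected support and the required frequencies. There is then a rational circulation with the same properties. It gives a closed walk that the agents can follow with counters. Exact achievability with finite memory is therefore decidable by enumerating supports and solving linear programs.

## Conclusions

Finite-memory profiles always converge at rate $O(1/m)$. On graphs with rational objectives, a gap that never vanishes is at least inverse polynomial, and with colors every rational exponent $\alpha\ge1$ occurs. We leave open whether irrational exponents occur, and which exponents are possible under the trivial coloring.

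## References

[Bhargava and Burungale, 2026] M. Bhargava, A. Burungale. A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130.

[Brázdil et al., 2014] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science* 10(1).

[Chatterjee et al., 2024] K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Ergodic unobservable MDPs: Decidability of approximation. arXiv:2405.12583.

[Hobby and Rice, 1965] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. *Proc. AMS* 16, 665–670.

[Jonáš et al., 2025] M. Jonáš, A. Kučera, V. Kůr, J. Mačák. Steady-state strategy synthesis for swarms of autonomous agents. IJCAI 2025. arXiv:2505.12406.

[Jonáš et al., 2026] M. Jonáš, A. Kučera, V. Kůr, J. Mačák, V. Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056.

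[OpenAI, 2026] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math.

[Stromquist and Woodall, 1985] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.* 108, 241–248.

[Tarski, 1951] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press.

[Velner, 2014] Y. Velner. Finite-memory strategy synthesis for robust multidimensional mean-payoff objectives. CSL-LICS 2014. arXiv:1209.1007.

## A Proofs for Section 3

Throughout, $s=|\gamma|+1$, and $\langle\cdot\rangle$ denotes the average over one period.

### A.1 Periodic Flows

Let $H$ be a MEC whose period divides $p$. Choose a cyclic class $V_0$, and let $V_t$ be the class reached from it after $t$ steps. A *$p$-flow* in $H$ is a sequence $(X_t)_{t\in\mathbb Z_p}$ such that

- $X_t$ is a distribution on the edges of $H$ leaving $V_t$;
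- the target of an $X_t$-edge has the same distribution as the source of an $X_{t+1}$-edge;
- the mass leaving a stochastic vertex is split according to its prescribed probabilities.

Consider $k$ such flows, possibly in different MECs. Their *value* assigns to a color $c$ the average over $t$ of the probability that at least one of $k$ independently drawn time-$t$ edges has a source of color $c$. The value is affine in each flow.

**Lemma 1.**

*(a) A vector achieved by an FR$_m$ profile is the value of $p$-flows with $p\le(m|V|)^k$. If $k=2$ and $D$ is strongly connected, one can take $p\le m|V|$.*

*(b) The value of any $k$ $p$-flows is a limit of vectors achieved by FR$_p$ profiles.*

*Proof.* (a) Choose a time $t_0$ and, for each agent, a recurrent state of its chain that it occupies at time $t_0$ with positive probability. Conditioning on these states preserves independence and the almost sure frequency vector.

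The recurrent class of agent $j$ has a period $p_j\le m|V|$. It projects into a MEC whose period divides $p_j$. As $n\to\infty$, the distributions of the edges taken at times $t_0+np_j+t$ converge to a $p_j$-flow. Regard these as $p$-flows for $p=\prod_jp_j$. By bounded convergence, their value is the achieved vector.

For the second assertion, let $g=\gcd(p_1,p_2)$, a multiple of the period of $D$. For uniform $t\in\mathbb Z_p$, the residues $t\bmod p_1$ and $t\bmod p_2$ are independent given $t\bmod g$. Averaging each flow over residue classes modulo $g$ therefore preserves the value.

(b) The uniform strategy of $H$, in its periodic stationary regime, gives a $p$-flow $U$ with $U_t$ positive on all edges of $H$ leaving $V_t$. Replace each flow $X$ by $X'=(1-\varepsilon)X+\varepsilon U$. Let the agent start in $V_0$, count $t$ modulo $p$, and choose outgoing edges proportionally to $X'_t$.

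Its $p$-step transition matrix on $V_0$ has the same support as that of the uniform strategy, so it is irreducible and aperiodic. Its invariant distribution is the source distribution of $X'_0$. Hence the joint chain of the agents and their common counter is irreducible. By the ergodic theorem, the profile achieves the value of the modified flows. Now let $\varepsilon\to0$. ∎

### A.2 A Proof of Theorem 1

Let an HR profile achieve $\mu$, and let $d$ be the least common multiple of the periods of all MECs. Since $\mathit{Gap}\le1$, we may assume $m\ge2d(2s+1)$. Put $\varepsilon=1/(2km)$.

**Confining the agents.** For each agent $j$, choose a MEC $H_j$ and a time $t_j$ such that the event "agent $j$ is in $H_j$ from time $t_j$ on" has positive probability. By Lévy's zero-one law, for every sufficiently large $t$ there is a $t$-step history of positive probability given which this event has probability at least $1-\varepsilon$. Choose such histories with a common $t\ge\max_jt_j$. The continuations after these histories form a profile achieving $\mu$.

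Edges leaving a MEC start at non-deterministic vertices. We can thus let each continuation switch to the uniform strategy of $H_j$ whenever it is about to leave $H_j$. Call the resulting strategy $\xi_j$, and let $V_0^j$ be the cyclic class of its initial vertex.

Let $a_t(c)$ be the probability that $c$ is occupied at time $t$ under $(\xi_1,\dots,\xi_k)$. The modification affects the runs with probability at most $k\varepsilon$. So for all large $N$,
$$\Big\|\frac1N\sum_{t<N}(a_t-\mu)\Big\|\le\frac1m.\tag{1}$$

**Selecting windows.** Put $M=d\lfloor m/d\rfloor$ and take $N=2^rM$ satisfying (1). Define $f:[0,N)\to\mathbb R^s$ by $f(z)=(1,\,a_{\lfloor z\rfloor}-\mu)$.

The Hobby–Rice theorem says that, for any integrable $\mathbb R^s$-valued function on an interval, at most $s$ cuts suffice to divide the interval into two groups of pieces with equal integrals. Apply it to $f\cdot\mathbf 1_S$, where $S$ is a union of at most $s$ intervals. This cuts $S$ into at most $2s$ intervals. One of the two groups has at most $s$ of them and carries exactly half of $\int_Sf$.

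Start from $[0,N)$ and halve $r$ times. We obtain at most $s$ intervals of total length $M$, over which the integral of $a_{\lfloor z\rfloor}-\mu$ has norm at most 1. Shrink each to its largest subinterval with endpoints divisible by $d$, discarding it if none exists. This removes length at most $2sd$.

The remaining *windows* have total length $p$, where $d\mid p$ and $m/2\le p\le m$. The sum of $a_t-\mu$ over the windows has norm at most $1+2sd$.

**Joining the windows.** Choose a multiple $B$ of $d$ and $\beta>0$ with the following property. In every MEC, the uniform strategy moves between any two vertices of one cyclic class in exactly $B$ steps with probability at least $\beta$.

Agent $j$ plays a window $[u,u')$ from an arbitrary vertex of $V_0^j$ as follows. It privately simulates a fresh copy of $\xi_j$ up to time $u$, and then advances the copy by one step for each real step. It uses the uniform strategy until it meets the copy. From then on it makes the copy's choices and feeds its own stochastic transitions to the simulation.

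The copy has the law of $\xi_j$. The agent and the copy always share a cyclic class, and they move independently until they meet. In any $B$ steps they meet with conditional probability at least $\beta$. Their expected time apart is therefore at most $B/\beta$.

Playing all windows in order takes $p$ steps and defines a stochastic matrix on $V_0^j$. Started from an invariant distribution of this matrix, the agent's edge distributions form a $p$-flow. Comparing the agents with their copies, the value $\nu$ of these flows satisfies
$$p\,\|\nu-\mu\|\le1+2sd+skB/\beta.$$
Since $m/2\le p\le m$, Lemma 1(b) finishes the proof. ∎

### A.3 A Proof of Theorem 2(a)

We treat $\mathit{Gap}$. For $\mathit{Def}$, replace the norm by the largest shortfall throughout.

Define a graph $G$ whose vertices are the tuples $(v_{j,i})_{j\le k,\,i\le s}$ such that, for each $j$, all $v_{j,i}$ lie in one cyclic class of one MEC. An edge of $G$ moves every coordinate along an edge of its MEC.

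Let $f$ be a distribution on the edges of $G$, and let $\lambda=(\lambda^1,\dots,\lambda^k)$ be distributions on $\{1,\dots,s\}$. Writing $v(e)$ for the source of $e$, put
$$\Phi(f,\lambda)(c)=\sum_ef(e)\Big(1-\prod_{j=1}^k\Big(1-\sum_{i:\,\mathit{Col}(v_{j,i}(e))=c}\lambda^j_i\Big)\Big),\qquad g(f)=\min_\lambda\|\Phi(f,\lambda)-\mathit{Obj}\|.$$
Let $W_q$ be the finite set of edge-frequency vectors of closed walks in $G$ of length at most $q$. We claim that
$$\mathit{Gap}(q)\le g(f)\quad(f\in W_q),\qquad \mathit{Gap}(m)\ge\min_{f\in W_{q(m)}}g(f),\tag{2}$$
where $q(m)=|V|!\,(m|V|)^k$.

A closed walk of length $p$ in $G$ gives each agent $j$ a list of $s$ closed walks in $D$. Mixing them with weights $\lambda^j$ gives $p$-flows of value $\Phi(f,\lambda)$. Lemma 1(b) proves the first inequality.

For the second, take the $p$-flows given by Lemma 1(a). Each is a circulation in the time-expanded graph on $V\times\mathbb Z_p$, with mass one in every layer. Decompose it into weighted simple cycles. A simple cycle has length $\ell p$ with $\ell\le|V|$. Starting at each of its $\ell$ visits to layer 0 gives $\ell$ periodic runs of $D$, and we assign the cycle's weight to each.

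This yields a probability distribution on runs of period dividing $|V|!\,p$, whose edge distributions are those of the flow. The value is affine in each agent's distribution and lies in $\mathbb R^\gamma$. Applying Carathéodory's theorem to one agent at a time reduces every support to at most $s$ runs without changing the value. Allowing repetitions, these runs form a closed walk of length $|V|!\,p$ in $G$. This proves (2).

If $g$ vanishes somewhere on $\bigcup_qW_q$, the gap is eventually zero. Suppose it does not. By quantifier elimination [Tarski, 1951], the relation $z=g(f)$ is a Boolean combination of sign conditions on finitely many polynomials $R\in\mathbb Z[f,z]$. Let $b$ bound their degrees.

For each $f$, some $R(f,\cdot)$ is a non-zero polynomial vanishing at $g(f)$. Otherwise all signs would be constant near $g(f)$, and the relation would hold for other values of $z$ too.

If $f\in W_q$, its entries lie in $[0,1]$ and have a common denominator at most $q$. Clearing denominators in $R(f,\cdot)$ gives integer coefficients of size at most $Cq^b$, with $C$ independent of $f$ and $q$. Cauchy's bound for non-zero roots gives $g(f)\ge1/(1+Cq^b)$. Since $q(m)$ is polynomial in $m$, the theorem follows from (2). ∎

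### A.4 A Proof of Theorem 2(b)

We modify the graph $D_3$ of [Jonáš et al., 2025]. Take the cycle $w_1\to w_2\to z\to w_3\to w_1$ with a self-loop at every vertex. Only $z$ is stochastic, and both its edges have probability $1/2$. Put $\mathit{Col}(w_i)=i$, $\mathit{Col}(z)=3$, and $\mathit{Obj}=(2/3,2/3,2/3)$.

**Upper bound.** Divide time into blocks of $n$ steps. In successive blocks, the intended colors are $1,2,3,\dots$ for one agent and $2,3,1,\dots$ for the other. At each $w_i$, an agent waits for the end of a block of intended color $i$ and then advances.

An agent fails only if it is still in $z$ at the last step of a block of color 3. It then stays in color 3 until the end of its next such block. Whatever the past, a failure has probability at most $2^{1-n}$. The periodic stationary regime gives $3n$-flows with value within $2^{2-n}$ of $\mathit{Obj}$. Thus $\mathit{Gap}(3n)\le2^{2-n}$.

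If instead the $n$-th triple of blocks has block length $n$, the Borel–Cantelli lemma shows that almost surely there are finitely many failures. This HR profile achieves $\mathit{Obj}$.

**Lower bound.** By Lemma 1(a), it suffices to consider $p$-flows with $p\le4m$ and largest shortfall $\varepsilon\le1/100$. Let $a_t,b_t$ be the color distributions of the two agents. The entries of the value sum to $2-\langle a\cdot b\rangle$, so $\langle a\cdot b\rangle\le3\varepsilon$.

Let $F_j$ be the total mass of agent $j$ on $w_1\to w_2$ over one period. By conservation, the same mass enters each color. Hence each color probability of agent $j$ varies by at most $F_j$ and has average at least $F_j/p$. Up to symmetry, there are three cases.

- *$F_1,F_2\le1/20$.* Each agent has two colors of average probability at least $1/10$. Otherwise the other agent would need total mass at least $2(2/3-1/100-1/10)>1$. So both agents have some common color with probability at least $1/20$ at all times, and $3\varepsilon\ge1/400$.
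- *$F_1>1/20\ge F_2$.* Agent 2 has some color with probability at least $1/4$ at all times. Hence $3\varepsilon\ge1/(80p)$.
- *$F_1,F_2>1/20$.* At some time, agent 1 is in $z$ with probability at least $1/(20p)$. At least half of this probability survives each step, so it is always at least $2^{-p}/(20p)$. Hence $3\varepsilon\ge2^{-p}/(400p^2)$.

In all cases $\varepsilon\ge2^{-O(m)}$. ∎

### A.5 From Equations to Colored Graphs

A *system* consists of disjoint finite non-empty sets $I,J$ of *modes*, a finite non-empty set $B$ of *signals*, and finitely many equations.

A *schedule* of period $p$ consists of signals $b_t\in B$ and distributions $x_t$ on $I$ and $y_t$ on $J$, for $t\in\mathbb Z_p$. Let $\varphi_{bb'}$ be the fraction of $t$ with $(b_t,b_{t+1})=(b,b')$.

The equations are affine, with rational coefficients, in the quantities $\langle x(i)y(j)\rangle$ and $\varphi_{bb'}$. By summation they can also refer to $\langle x(i)\rangle$, $\langle y(j)\rangle$, and the frequency $\varphi_b$ of a signal. The *error* of a schedule is the sum of the absolute residuals of all equations, plus the *variation*
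$$\big\langle\,\|x_{t+1}-x_t\|_1+\|y_{t+1}-y_t\|_1\,\big\rangle.$$
Let $\mathit{err}(m)$ be the least error over schedules of period at most $m$. It is attained by compactness.

**Lemma 2.** *From a system one can compute a strongly connected colored graph and a rational objective for two agents such that, for some integer $C\ge1$ and all $m$,*
$$\mathit{Def}(m)\ge\mathit{err}(Cm)/C,\qquad \mathit{Gap}(Cm)\le C\cdot\mathit{err}(m).$$
*If $\mathit{err}(m)\to0$, the objective is achievable.*

*Proof.* Implicit constants depend only on the system.

**Step 1: symmetric tests.** Let $Q=(I\cup J)\times B$. A *move* is an element of $M=Q\times Q$, viewed as an edge of the complete graph on $Q$ with loops. Define symmetric functions $h_1,\dots,h_r:M\times M\to\mathbb Z$ as follows.

- The test $h_1$ counts how many of the two moves change the mode.
- The test $h_2$ is 0 if the two sources have equal signals, one mode in $I$, and the other mode in $J$. Otherwise it is 1.
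- Each equation, written as an expression with integer coefficients equal to zero, gives one more test. Replace $\langle x(i)y(j)\rangle$ by the indicator that the source modes are $i,j$ in some order. Replace $\varphi_{bb'}$ by the indicator that both moves lead from signal $b$ to signal $b'$.

For $p$-flows $X,Y$ in the complete graph on $Q$, define the *defect* as $\max_l|\langle\mathbb E\,h_l(e_t,e'_t)\rangle|$, where $e_t\sim X_t$ and $e'_t\sim Y_t$ are independent.

A schedule of error $\varepsilon$ gives flows of the same period and defect $O(\varepsilon)$. Both agents follow the signals $b_t$. Their modes have distributions $x_t$ and $y_t$, and consecutive distributions are joined by maximal couplings.

Conversely, take flows of defect $\varepsilon$. Let $\kappa_t$ and $\delta_t$ be the expectations of $h_1$ and $h_2$ at time $t$. Label agent 1 by its signal and the set, $I$ or $J$, containing its mode. Label agent 2 by its signal and the set *not* containing its mode.

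The labels are independent and agree with probability $1-\delta_t$. Hence the most likely label of agent 1 has probability at least $1-\delta_t$, and both agents carry it with probability at least $1-2\delta_t$. This label specifies a signal $b_t$ and a *leader*, the agent whose mode it places in $I$.

Let $x_t$ be the leader's mode distribution, with all mass outside $I$ moved to a fixed element of $I$. Define $y_t$ on $J$ from the other agent in the same way. The expectation of each indicator above differs from the corresponding term of this schedule by $O(\delta_t+\delta_{t+1})$. All residuals are therefore $O(\varepsilon)$.

If the leader is the same at times $t$ and $t+1$, the $t$-th term of the variation is at most $2\kappa_t$. Otherwise agent 1 changes its mode with probability at least $1-\delta_t-\delta_{t+1}$. The term is then at most $4\le4(\kappa_t+\delta_t+\delta_{t+1})$. So the schedule has error $O(\varepsilon)$.

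**Step 2: the graph.** The colors are red, blank, and $c_l^+,c_l^-$ for $l\le r$. Let $W=2\max|h_l(e,e')|$, the maximum taken over all tests and moves.

Form a list of triples in which $(c_l^\pm,e,e')$ occurs exactly $W\pm h_l(e,e')$ times. Its length is $N=2rW|M|^2$, and we index it by $N+1,\dots,2N$. Put
$$L=2N+2,\qquad A=\{0,\dots,N\}\cup\{2N+1\}.$$

The graph $D$ has vertices $\mathbb Z_{2L}\times M$, and the first coordinate is the *layer*. If $\ell+1\notin\{0,L\}$, the only successor of $(\ell,e)$ is $(\ell+1,e)$. Otherwise its successors are all $(\ell+1,e')$ such that $e'$ starts where $e$ ends. An agent thus executes one move per *round* of $L$ steps. Any move can be reached from any move exactly $n$ rounds later, for each $n\ge2$. Hence $D$ is strongly connected, and its cyclic classes are the layers.

The layers in $A$ are red, and those in $L+A$ are blank. If the triple with index $\ell$ is $(c,e,e')$, then $(\ell,e)$ and $(L+\ell,e')$ are blank. All other vertices of these two layers have color $c$.

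**Step 3: the objective.** The difference between the two agents' layers is a constant *offset*. Suppose it is $L$. In each round, one agent crosses layers $0,\dots,L-1$ with a move $f$, while the other crosses the remaining layers with a move $f'$. Let $N_l^\pm$ be the number of triples with color $c_l^\pm$. The numbers of steps of the round in which the colors are occupied are
$$\text{red: }N+2,\qquad\text{blank: }N+2+2rW(2|M|-1),\qquad c_l^\pm:\ N_l^\pm-W\mp h_l(f,f').$$
Define $\mathit{Obj}$ by deleting the terms $h_l(f,f')$ and dividing by $L$. Its entries lie in $[0,1]$, since $W\le|M|^2W/2\le N_l^\pm\le N$.

After a shift of time, a pair of $p$-flows in $D$ with offset $L$ induces a pair of $(p/L)$-flows on $Q$. Conversely, a pair of $p$-flows on $Q$ lifts to a pair of $2Lp$-flows in $D$ with offset $L$. Since the tests are symmetric, it does not matter that the agents exchange halves in every round. Both the distance to $\mathit{Obj}$ and the largest shortfall therefore equal the defect divided by $L$.

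Now suppose the offset is not $L$. The set $A-A$ contains every residue modulo $2L$ except $L$. Both agents are thus red simultaneously at least once in every $2L$ steps, and red has shortfall at least $1/(2L)$.

Since $\mathit{err}$ is bounded, Step 1 and Lemma 1 now give both inequalities.

**Step 4: achievability.** The vertex pairs with offset $L$ form a strongly connected subgraph of $D\times D$. The value of two flows with this offset is a linear function of the normalized circulation $\langle X_t\otimes Y_t\rangle$ in that subgraph. If $\mathit{err}(m)\to0$, compactness gives a normalized circulation of value $\mathit{Obj}$.

Write it as a convex combination of uniform distributions on cycles $C_i$, with weights $w_i$. Consider a path whose $n$-th stage traverses each $C_i$ exactly $\lfloor nw_i/|C_i|\rfloor$ times, with connecting paths of bounded length. Its edge frequencies converge to the circulation. Its two coordinates form a deterministic HR profile achieving $\mathit{Obj}$. ∎

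### A.6 A Proof of Theorem 3

By Lemma 2, it suffices to find a system with $\mathit{err}(m)=\Theta(m^{-\alpha})$. Let $B=\{0,1\}$. A non-constant signal sequence of period $p$ has $\varphi_{01}\ge1/p$, with equality for $0^{p/2}1^{p/2}$. So for $\alpha=1$, singleton mode sets and the equations $\varphi_1=1/2$ and $\varphi_{01}=0$ suffice.

Now let $\alpha=u/v$ with integers $u>v\ge1$. Put $I=\{0,\dots,u-1,*\}$. Let $J$ have two elements, and write $y_t$ for the probability of the first. The equations are
$$\langle x(0)\rangle=\tfrac12,\qquad\langle x(i+1)\rangle=\langle x(i)y\rangle\quad(0\le i\le u-2),\qquad\langle x(u-1)y\rangle=0,\tag{3}$$
$$\varphi_1=\tfrac12,\qquad\langle x(v)\rangle=\varphi_{01}.\tag{4}$$

**Upper bound.** For even $p\ge2^{v+1}$, use the signals $0^{p/2}1^{p/2}$ and the constant probabilities
$$y=(2/p)^{1/v},\qquad x(i)=y^i/2.$$
Since $y\le1/2$, the $x(i)$ sum to at most one, and $*$ receives the remaining mass. Only the last equation of (3) is violated. The error is $y^u/2=O(p^{-\alpha})$.

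**Lower bound.** Take a schedule of period $p\le m$ and error $\varepsilon\le m^{-\alpha}/2$. Let $y_+$ and $y_-$ be the largest and smallest values of $y_t$. For $m\ge2$ we have $\varepsilon<1/2$, so the signal is not constant and $\varphi_{01}\ge1/m$.

Use $\langle x(i)y\rangle\le y_+\langle x(i)\rangle$ along (3), and then apply (4). The residuals sum to at most $\varepsilon$ and $y_+\le1$, so
$$\frac1m\le\frac{y_+^v}2+\varepsilon.$$
Since $\varepsilon\le1/(2m)$, we get $y_+\ge m^{-1/v}$. The variation is at most $\varepsilon$, and $\alpha-1\ge1/v$. Therefore
$$y_+-y_-\le p\varepsilon\le\tfrac12m^{1-\alpha}\le\tfrac12m^{-1/v},$$
which gives $y_-\ge m^{-1/v}/2$. Finally, use $\langle x(i)y\rangle\ge y_-\langle x(i)\rangle$ along all of (3) to obtain
$$\varepsilon\ge\tfrac12y_-^u\ge2^{-u-1}m^{-\alpha}.$$
Hence $\mathit{err}(m)\ge2^{-u-1}m^{-\alpha}$ for all $m\ge2$. ∎

### A.7 A Proof of Theorem 4(a)

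**Reduction to rational zeros.** By (2), the gap vanishes for some $m$ iff $g$ has a zero in $\bigcup_qW_q$. By Euler's theorem, this union consists exactly of the rational normalized circulations in $G$ with connected support. We are thus asking for a rational point in an explicitly given semialgebraic set. The same holds for $\mathit{Def}$.

Effective quantifier elimination describes this set by conjunctions and disjunctions of conditions $R=0$ and $R>0$. By Lagrange's four-square theorem, a rational number $R$ is positive iff $R\cdot(z_1^2+\dots+z_4^2)=1$ has a rational solution. Sums of squares express conjunctions of equations, and products express disjunctions. This gives a single integer polynomial.

**Reduction from rational zeros.** Replacing each variable by a difference of two, we may ask whether $P\in\mathbb Z[z_1,\dots,z_n]$ has a non-negative rational zero. Take $d\ge\max\{1,\deg P\}$ and write
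$$z_0^d\,P(z_1/z_0,\dots,z_n/z_0)=\sum_{w\in\{0,\dots,n\}^d}P_w\,z_{w_1}\cdots z_{w_d}.$$

Let $B=\{\mathsf a,\mathsf b,1,\dots,n\}$ and $J=\{0,\dots,n,\circ\}$. Let $I$ consist of $*$ and a disjoint copy of the words of length at most $d$ over $\{0,\dots,n\}$, including the empty word $\Lambda$. Put $\tau=\sum_{b\ne\mathsf a}\varphi_{\mathsf ab}$. The equations are
$$\varphi_{\mathsf a}=\tfrac12,\qquad\langle y(0)\rangle=\tau,\qquad\langle y(j)\rangle=\varphi_j\quad(1\le j\le n),$$
$$\langle x(\Lambda)\rangle=\tfrac1{d+1},\qquad\langle x(wj)\rangle=\langle x(w)y(j)\rangle\quad(|w|<d,\ 0\le j\le n),$$
$$\sum_{|w|=d}P_w\langle x(w)\rangle=0.$$

In a schedule of error zero, $x_t$ and $y_t$ are constant. The first equation forces $\tau>0$, and the others give $P(\varphi_1/\tau,\dots,\varphi_n/\tau)=0$. This is a non-negative rational zero.

Conversely, take integers $u_0\ge1$ and $u_1,\dots,u_n\ge0$, and put $U=u_1+\dots+u_n$. The cyclic signal sequence
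$$(\mathsf{ab})^{u_0}\,1^{u_1}\cdots n^{u_n}\,\mathsf a^U$$
has period $p=2(u_0+U)$, with $\varphi_{\mathsf a}=1/2$, $\tau=u_0/p$, and $\varphi_j=u_j/p$. Set $y(j)=u_j/p$ and $x(w)=\frac1{d+1}\prod_iy(w_i)$, and put the remaining masses on $\circ$ and $*$. All equations but the last hold. The last holds iff $P(u_1/u_0,\dots,u_n/u_0)=0$.

Thus $\mathit{err}$ vanishes somewhere iff $P$ has a non-negative rational zero. Moreover, the sequences $\mathsf a^{p/2}\mathsf b^{p/2}$, with $y(0)=1/p$, $y(j)=0$ for $1\le j\le n$, and $x$ as above, have error $O(p^{-d})$. So $\mathit{err}(m)\to0$ in every case. Lemma 2 gives the required instance, and its objective is achievable. ∎

### A.8 A Proof of Theorem 4(b)

Take $B$ and $J$ as in A.6, $I=\{0,1,2,*\}$, and the equations
$$\langle y\rangle=\varphi_1,\quad\langle x(0)\rangle=\tfrac13,\quad\langle x(1)\rangle=\langle x(0)y\rangle,\quad\langle x(2)\rangle=\langle x(1)y\rangle,\quad\langle x(2)y\rangle=\tfrac16.$$
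Let $\rho(m)$ be the distance from $2^{-1/3}$ to the nearest fraction with denominator at most $m$. Choose signals such that $\varphi_1$ is this fraction, and set $y=\varphi_1$ and $x(i)=y^i/3$. This shows $\mathit{err}(m)\le\rho(m)$.

Conversely, in a schedule of period at most $m$ and error $\varepsilon$, every mode probability varies by at most $m\varepsilon$. Hence
$$|\langle x(i)y\rangle-\langle x(i)\rangle\langle y\rangle|\le m^2\varepsilon^2.$$
The equations then give $|\varphi_1^3-1/2|=O(\varepsilon+m^2\varepsilon^2)$, and so
$$\rho(m)=O\big(\mathit{err}(m)+m^2\mathit{err}(m)^2\big).$$

The numbers $2^{-1/3}$ and $\sqrt[3]2$ have the same partial quotients up to a shift. If these are bounded, then $\rho(m)=\Theta(m^{-2})$, and the two estimates give $\mathit{err}(m)=\Theta(m^{-2})$. If they are unbounded, then $\liminf m^2\rho(m)=0$, and hence $\liminf m^2\mathit{err}(m)=0$. In both cases $\mathit{err}(m)\to0$, and Lemma 2 transfers the conclusions to $\mathit{Gap}$. ∎
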